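\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{repmain}{Theorem \ref{thm:main}}
\newtheorem*{repone}{Theorem \ref{thm:one}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\spec}{sp}
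\DeclareMathOperator{\supp}{supp}

\title{Equilibrium prices determine the population in mean-field game price-formation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inverse problem for a mean-field game price-formation model with quadratic trading costs. Every agent may have its own non-convex Lipschitz running and terminal costs, their distribution is arbitrary, and only aggregate supplies and equilibrium prices are observed. We prove that these observations determine the trading cost and the entire distribution of running costs, up to two ambiguities: linear costs can be averaged, and costs that split over orthogonal subspaces of assets can be cut into pieces and redistributed among the agents. In the absence of terminal costs, this classifies all markets with the same prices. For uniformly analytic running costs, a single price path on an arbitrarily short time interval is enough, provided that the supply is rough, as almost every Brownian path is. When the agents share their costs, we also give conditions under which prices determine the initial distribution and the terminal cost.
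\end{abstract}

\section{Introduction}

We ask what equilibrium prices reveal about the agents who generate them. The setting is the price-formation model of Gomes and Sa\'ude~\cite{GS}, in the form analyzed by Wang, Wu Fung, and Nurbekyan~\cite{WWN}, but with any number $d\geq1$ of assets. An agent with initial holdings $x\in\R^d$ faces a price $\omega\in H=L^2(0,T;\R^d)$ and solves
\begin{equation}\label{eq:agent}
\inf_{z(0)=x}\ \int_0^T\left[\frac{c_0}{2}|\dot z(t)|^2+\omega(t)\cdot\dot z(t)+V(z(t))\right]dt+g(z(T)).
\end{equation}
Here $c_0>0$ measures the cost of trading, $V$ is the running cost of holding the assets, and $g$ is the terminal cost. The initial holdings have distribution $\rho_0$, and the price adjusts so that the mean trading rate equals a given supply $Q\in H$.

It is shown in~\cite{WWN} that equilibrium prices minimize a convex functional even when $V$ and $g$ are not convex, and an algorithm for computing them is built on this fact. To apply any such algorithm, one needs $c_0,V,g$, and $\rho_0$. These data are private, whereas $Q$ and $\omega$ are public. There are good reasons to expect that aggregation erases the private data. In a one-period market with quasi-linear costs, every population acts as a single representative agent. In the linear-quadratic version of~\eqref{eq:agent}, the price depends on $\rho_0$ only through its mean~\cite[Section 5]{WWN}. Our goal is to show that, in the dynamic model with Lipschitz costs, almost nothing about the running costs is erased.

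We allow every agent to have its own costs. Fix $L>0$, and let $\cV$ be the set of $L$-Lipschitz functions on $\R^d$ that vanish at the origin. It is a compact metrizable space under locally uniform convergence. Set
\[
\tau_xV=V(x+\cdot)-V(x).
\]
An agent with data $(x,V,g)$ trades exactly as one with data $(0,\tau_xV,\tau_xg)$, so we may let all agents start at the origin.

\begin{definition}\label{def:market}
A \emph{market} is a pair $(c_0,P)$, where $c_0>0$ and $P$ is a Borel probability measure on $\cV\times\cV$. An \emph{equilibrium} for the supply $Q$ consists of a price $\omega\in H$ and a random triple $(V,g,z)$ such that $(V,g)$ has law $P$, the path $z$ almost surely solves~\eqref{eq:agent} with $x=0$, and $\E\dot z=Q$. Two markets \emph{have the same prices} if they share an equilibrium price for each $Q$ in a dense subset of $H$.
\end{definition}

The model of~\cite{WWN} is the case where $P$ is the law of $(\tau_xV,\tau_xg)$ under $\rho_0$.

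Some information is certainly lost. If $V(z)=V_1(z_1)+V_2(z_2)$ and $g=0$, the agent behaves as two independent traders, and prices cannot tell which traders belong together. This suggests cutting costs into their smallest independent pieces. Let $\Pi_E$ be the orthogonal projection onto a subspace $E\subset\R^d$.

\begin{definition}\label{def:block}
A subspace $E$ \emph{splits} $V\in\cV$ if $V=V\circ\Pi_E+V\circ\Pi_{E^\perp}$. If $E$ is a minimal nonzero subspace that splits $V$, and $V$ is not linear on $E$, we call $W=V\circ\Pi_E$ a \emph{block} of $V$ of \emph{rank} $\dim E$. We call $V$ \emph{indecomposable} if it has a block of rank $d$. The \emph{block measure} of a market is
\[
\sN_P=\int\sum_{W\text{ block of }V}\delta_W\ dP(V,g).
\]
\end{definition}

By Lemma~\ref{lma:blocks}, every $V$ is the sum of its blocks and a linear function. If almost every $V$ is indecomposable, then $\sN_P$ is simply the law of $V$. For one asset, $\sN_P$ is the law of $V$ restricted to the nonlinear functions. Our main result is Theorem~\ref{thm:main}.

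\begin{repmain}
If the markets $(c_0,P)$ and $(\tilde c_0,\tilde P)$ have the same prices, then
\begin{equation}\label{eq:invariants}
c_0=\tilde c_0,\qquad \sN_P=\sN_{\tilde P},\qquad \int V\,dP=\int V\,d\tilde P.
\end{equation}
Conversely, if all terminal costs vanish, then~\eqref{eq:invariants} implies that the markets have the same prices.
\end{repmain}

\begin{remark}
The theorem assumes no convexity, differentiability, smallness, or parametric form. The terminal costs are unknown and may be correlated with the running costs in any way. As a consequence, populations cannot be compressed. For example, in the one-asset model of~\cite{WWN} with non-affine $V$, the measure $\sN_P$ is a probability measure without atoms. No market with finitely many types of agents has the same prices.
\end{remark}

Theorem~\ref{thm:main} uses many supplies, but a market offers only one history. Our second result shows that one history can suffice. We call a continuous supply $Q$ \emph{rough} on $[0,t_1]$ if there is no subinterval on which $A\cdot Q$ is $C^1$ for some nowhere vanishing $\R^d$-valued $C^1$ function $A$. For one asset, this says that $Q$ is not $C^1$ on any subinterval. Brownian paths, which serve as supplies in the experiments of~\cite{WWN}, are almost surely rough (Appendix~\ref{apdx}). We say that running costs are \emph{uniformly analytic} if their gradients extend holomorphically to a common tube $\{|\mathrm{Im}\,z|<\varrho\}$ with a common bound.

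\begin{repone}
Consider two markets with uniformly analytic running costs and a supply that is rough on $[0,t_1]$, where $0<t_1\leq T$. If the markets have equilibrium prices for this supply that agree on $[0,t_1]$, then~\eqref{eq:invariants} holds.
\end{repone}

For the model of~\cite{WWN}, we deduce that prices determine $c_0$, $V$, and $\rho_0$, up to a translation of the state and an additive constant in $V$, whenever $V'$ is not periodic. They also determine $g'$ at the states where agents end, and everywhere if $g$ is convex. With analytic costs, the price path generated by one Brownian supply determines all four data (Theorem~\ref{thm:identical}).

The starting point is the observation in~\cite[Theorem 3.3]{WWN} that $\omega+c_0Q$ is $C^1$, however irregular $Q$ may be. Let $d=c_0=1$, let $V$ be smooth, and put $p=\dot z+\omega$. Then
\[
\frac{d}{dt}(\omega+Q)=\E V'(z),\qquad \frac{d}{dt}\E V'(z)=\E[pV''(z)]-\omega\,\E V''(z).
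\]
If $\omega$ is rough, the last two expectations can be told apart. Repeating the argument produces quantities that are nonlinear in $V$, beginning with $\E[V''(z)^2]$. The main work is to determine how much these quantities see. They include iterated Poisson brackets of translates of $V$. We show that these detect a correlation between Fourier modes $k_1,\dots,k_n$ of $V$ whenever the modes cannot be divided into two mutually orthogonal groups, and that such correlations determine the block measure. To treat Lipschitz costs, we use rapidly oscillating prices, which replace every running cost by a convolution with a kernel of our choice.

Section~\ref{sec:single} collects the facts we need about one agent, and Section~\ref{sec:price} treats the relation between supplies and prices. In Section~\ref{sec:obs}, we identify population averages that can be read from prices. In Section~\ref{sec:recover}, we recover the population from these averages and prove the main theorems. Section~\ref{sec:examples} illustrates what prices cannot determine, and Section~\ref{sec:conclusion} concludes.

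\subsection{Related work}

Work on the model~\eqref{eq:agent} has concentrated on the forward problem; see~\cite{GS} for its analysis and~\cite{AG,GG,WWN} for numerical methods. From~\cite{WWN} we take the variational description of prices and the regularity of $c_0\dot z+\omega$. Lemma~\ref{lma:agent} and Proposition~\ref{prp:demand} adapt these two results to our setting.

In~\cite{DLOY,Chow}, the authors reconstruct the costs of a mean-field game numerically from interior or boundary measurements of the population. In~\cite{LMZ}, the authors prove that costs are determined by the value functions generated by a family of initial distributions; see~\cite{Survey} for later developments. In~\cite{LL}, linear-quadratic games are studied through observed means and covariances, and in~\cite{Incent}, finitely many reward parameters are identified from an observed distribution and policy. In these works, the observer has access to the states of the agents or to their value function. Here the population is neither chosen nor observed, and the unknown is a measure on a space of functions. We know of no earlier identification result of this kind for a mean-field game.

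In economics, the theory of exact aggregation goes back to~\cite{Gorman}, and the Sonnenschein--Mantel--Debreu theorem~\cite{Debreu} shows how little structure aggregate excess demand retains. In~\cite{CEKP}, preferences are recovered from equilibrium prices, but individual endowments are observed and varied. In~\cite{Fox}, the distribution of a finite-dimensional taste parameter is recovered from market shares. With unrestricted heterogeneity, even the distribution of individual demands at each price need not determine the distribution of preferences~\cite{HN}. We meet that obstruction for terminal costs in Section~\ref{sec:terminal}.

The closest methods come from control theory. Differentiating an output along the available vector fields is the classical test for observability~\cite{HK}, and single inputs that distinguish all distinguishable states of an analytic system are constructed in~\cite{Sussmann}. In~\cite{Chen19,Chen20}, Lie-algebraic computations and polynomial approximation are combined to observe a parametrized ensemble from an averaged output. There the vector fields are known; here they are the unknown. Separating coefficients by the roughness of the input is an elementary form of an idea in~\cite{HP,FS}. We also use chattering controls~\cite{Warga} and the idea of recovering a function from its higher correlations~\cite{AK}.

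\subsection{Modeling considerations}

As in~\cite{WWN}, agents know the whole price path, their dynamics are deterministic, and there are no constraints. Agents of one type may choose different optimal paths.

A common coefficient $c_0$ is only a normalization. Suppose an agent has coefficient $c$, and put $\lambda=c_0/c$. Substituting $z=\lambda z'$ shows that it trades as a mass $\lambda$ of agents with coefficient $c_0$ and costs $V(\lambda\,\cdot)/\lambda$, $g(\lambda\,\cdot)/\lambda$. Thus, a population with varying coefficients and $\E[1/c]<\infty$ is equivalent to a market with $1/c_0=\E[1/c]$.

\section{Analysis of a single agent}\label{sec:single}

Dividing costs and prices by $c_0$, and changing $L$ accordingly, we assume $c_0=1$ except when we compare $c_0$ with $\tilde c_0$.

For a measure or a density $\chi$ on $\R^d$, write
\[
V_\chi(q)=\int V(q+a)\,\chi(da).
\]
A \emph{mask} is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures with
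\[
|\nu|=\int_0^T\!\!\int|a|\,\nu_t(da)\,dt<\infty.
\]
The \emph{masked problem} is~\eqref{eq:agent} with $V(z(t))$ replaced by $V_{\nu_t}(z(t))$. The mask $\nu_t=\delta_0$ gives the original problem, and in this case we omit $\nu$ from the notation. Put
\[
\Omega(t)=\int_0^t\omega(s)\,ds,\qquad y=z+\Omega,\qquad p=\dot y=\dot z+\omega.
\]
Completing the square, the masked cost equals $F^\nu_\omega(V,g,y)-\frac12\|\omega\|_2^2$, where
\begin{equation}\label{eq:F}
F^\nu_\omega(V,g,y)=\int_0^T\left[\frac12|\dot y|^2+V_{\nu_t}(y-\Omega)\right]dt+g\big(y(T)-\Omega(T)\big).
\end{equation}
Let $\cY$ be the set of $y\in C^1([0,T];\R^d)$ such that $y(0)=0$, $|\dot y(T)|\leq L$, and $\dot y$ is $L$-Lipschitz. This set is convex and compact in $C^1$. The functional $F_\omega^\nu$ is continuous on the compact space $\cZ=\cV\times\cV\times\cY$, and
\begin{equation}\label{eq:Fcont}
|F^\nu_\omega-F^\nu_{\omega'}|\leq L(1+T)\sqrt T\,\|\omega-\omega'\|_2,\qquad |F^\nu_\omega-F_\omega|\leq L|\nu|.
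\end{equation}

\begin{lemma}\label{lma:agent}
The functional~\eqref{eq:F} has a minimizer among $H^1$ paths with $y(0)=0$, and all minimizers belong to $\cY$. If every $V_{\nu_t}$ is $C^1$, then minimizers satisfy
\begin{equation}\label{eq:ode}
\dot z=p-\omega,\qquad \dot p=\nabla V_{\nu_t}(z)\qquad\text{a.e. in }(0,T).
\end{equation}
\end{lemma}

\begin{proof}
The costs are Lipschitz, so~\eqref{eq:F} is coercive and weakly lower semicontinuous on $H^1$ paths starting at the origin. Hence, a minimizer $y$ exists. Comparing it with $y\pm\epsilon\eta$, where $\eta(0)=0$, gives
\[
\left|\int_0^T\dot y\cdot\dot\eta\,dt\right|\leq L\int_0^T|\eta|\,dt+L|\eta(T)|.
\]
Compactly supported $\eta$ give $|\ddot y|\leq L$. Integrating by parts and concentrating $\eta$ near $T$ then gives $|\dot y(T)|\leq L$. Finally,~\eqref{eq:ode} is the Euler--Lagrange equation; differentiation under the integral is allowed because $|\nabla V_{\nu_t}|\leq L$.
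\end{proof}

Averaging over the agents and returning to the original units, we find that every equilibrium satisfies
\begin{equation}\label{eq:pricebound}
|\omega+c_0Q|\leq L(1+T)\quad\text{a.e.},
\end{equation}
and that $\omega+c_0Q$ is $C^1$ if the running costs are $C^1$.

Next, we show that any mask can be imitated by a price, for all agents at once.

\begin{lemma}\label{lma:chatter}
For every mask $\nu$ and every $\omega\in H$, there are $\omega_n\in H$ such that $\Omega_n(T)=\Omega(T)$ and $F_{\omega_n}\to F^\nu_\omega$ uniformly on $\cZ$.
\end{lemma}

\begin{proof}
It suffices to find $a_n\in C_c^\infty((0,T);\R^d)$ such that
\begin{equation}\label{eq:chatter}
\int_0^TV(z(t)+a_n(t))\,dt\longrightarrow\int_0^TV_{\nu_t}(z(t))\,dt
\end{equation}
uniformly over $V\in\cV$ and $z\in\cY-\Omega$, and to set $\omega_n=\omega-\dot a_n$.

Replacing $\nu$ by $\nu'$ changes the right-hand side by at most $L\int_0^T\mathbf d_1(\nu_t,\nu'_t)\,dt$, where $\mathbf d_1$ is the $1$-Wasserstein distance. We may therefore assume that $\nu_t$ is a step function of $t$ whose values have finite support. Divide $[0,T]$ into short intervals on which $\nu_t$ is constant. If $\nu_t=\sum_i\lambda_i\delta_{b_i}$ on such an interval, let $a(t)=b_i$ on a fraction $\lambda_i$ of it. The error in~\eqref{eq:chatter} is then at most $2LT$ times the largest oscillation of $z$ on these intervals. This is uniformly small because $\cY-\Omega$ is equicontinuous. Finally, approximate $a$ in $L^1$ by smooth compactly supported functions.
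\end{proof}

We now describe blocks in Fourier terms. Let $\cS_0$ be the space of functions $\psi=\hat\varphi$ with $\varphi\in C_c^\infty(\R^d\setminus\{0\};\mathbb C)$. We say that $\psi$ \emph{has frequencies in} $U$ if $\supp\varphi\subset U$. Note that $V_\psi(0)=\langle\hat V,\varphi\rangle$ and that the Fourier transform of $V_\psi$ is a constant multiple of $\varphi\hat V$. With $\psi^{(j)}=-\partial_j\Delta^{-1}\psi\in\cS_0$, we have
\begin{equation}\label{eq:Vpsi}
V_\psi(q)=\sum_{j=1}^d\partial_jV_{\psi^{(j)}}(q)=\sum_{j=1}^d\int\partial_jV(a)\,\psi^{(j)}(a-q)\,da.
\end{equation}
Hence, $V_\psi$ extends to an entire function that is bounded on each tube $\{|\mathrm{Im}\,q|<\varrho\}$, uniformly in $V\in\cV$.

Set $\spec V=\supp\hat V\setminus\{0\}$. We join two nonzero vectors $k,k'$ by an edge when $k\cdot k'\neq0$. The words \emph{connected} and \emph{component} will always refer to this graph.

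\begin{lemma}\label{lma:blocks}
Let $V\in\cV$. The components of $\spec V$ span mutually orthogonal subspaces $E_1,\dots,E_b$, where $0\leq b\leq d$. The blocks of $V$ are the functions $W_l=V\circ\Pi_{E_l}$, and $\spec W_l$ is the $l$-th component. Moreover,
\begin{equation}\label{eq:decomp}
V=\ell+W_1+\dots+W_b,
\end{equation}
where $\ell$ is linear and $\nabla\ell\in E_0=(E_1+\dots+E_b)^\perp$.
\end{lemma}

\begin{proof}
Orthogonality follows from the definition of a component. Fix $l\geq1$ and $e\perp E_l$. Let $\psi$ have frequencies in a ball around a point of $E_l\setminus\{0\}$ that misses the origin and the other spaces $E_{l'}$. The Fourier transform of $V_\psi$ has compact support contained in $E_l$, so $\partial_e^NV_\psi=0$ for large $N$. Since $V_\psi$ is bounded, $\partial_eV_\psi=0$. Thus, the Fourier transform of $\partial_eV$ vanishes near $E_l\setminus\{0\}$.

If $e\in E_0$, it follows that $\partial_eV$ has Fourier support in $\{0\}$. It is a bounded polynomial, hence a constant. If $e\in E_l$ and $e'\perp E_l$, then $u=\partial_e\partial_{e'}V$ is a polynomial for the same reason. The polynomial
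\[
(q,R)\mapsto\int_0^Ru(q+se)\,ds=\partial_{e'}V(q+Re)-\partial_{e'}V(q)
\]
is bounded and vanishes at $R=0$, so $u=0$. This proves~\eqref{eq:decomp}. Since $\hat W_l$ is supported in $E_l$, it agrees with $\hat V$ near $E_l\setminus\{0\}$. This identifies $\spec W_l$ and shows that $W_l$ is not linear.

Finally, if $E$ splits $V$, then $\spec V\subset E\cup E^\perp$, so each $E_l$ with $l\geq1$ lies in $E$ or in $E^\perp$. Either $E$ contains one of these spaces, or $E\subset E_0$ and $V$ is linear on $E$. Hence, the blocks are exactly $W_1,\dots,W_b$.
\end{proof}

In particular, a block $W$ determines its subspace $E_W$, which is the span of $\spec W$.

\begin{remark}
Blocks can be enumerated by Borel functions of $V$, so $\sN_P$ is well defined. Indeed, each of the conditions ``$E$ splits $V$'', ``a proper nonzero subspace of $E$ splits $V$'', and ``$V$ is linear on $E$'' defines a compact set of pairs $(V,E)$. The relation in Definition~\ref{def:block} is therefore Borel with finite sections, and the Lusin--Novikov theorem~\cite[Theorem 18.10]{Kechris} writes it as a countable union of Borel graphs.
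\end{remark}

\section{Analysis of the relation between supplies and prices}\label{sec:price}

Following~\cite{WWN}, we consider the optimal cost of the population,
\[
J^\nu[\omega]=-\frac12\|\omega\|_2^2+\int\min_{y\in\cY}F^\nu_\omega(V,g,y)\,dP(V,g).
\]
It is continuous by~\eqref{eq:Fcont}, and it is concave because the cost of a fixed path $z$ is affine in $\omega$. An \emph{optimal plan} is a probability measure $\pi$ on $\cZ$ whose $(V,g)$-marginal is $P$ and which satisfies
\[
\int\Big(F^\nu_\omega-\min_yF^\nu_\omega\Big)\,d\pi=0.
\]
Its \emph{demand} is $\int\dot y\,d\pi-\omega$. Optimal plans exist by measurable selection. Since $\cZ$ is compact, every sequence of plans has a weakly convergent subsequence. Optimality passes to the limit whenever the functionals $F^\nu_\omega$ converge uniformly.

\begin{proposition}\label{prp:demand}
The supergradients of $J^\nu$ at $\omega$ are exactly the demands of the optimal plans.
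\end{proposition}

\begin{proof}
Let $D$ be the demand of an optimal plan. Keeping the paths $z$ fixed while changing the price gives $J^\nu[\omega']\leq J^\nu[\omega]+\langle D,\omega'-\omega\rangle$, so $D$ is a supergradient.

Conversely, let $Q$ be a supergradient and let $\eta\in H$. Choose optimal plans at the prices $\omega+\eta/n$, with demands $D_n$. Concavity gives $\langle D_n-Q,\eta\rangle\leq0$. A limit of these plans is optimal at $\omega$, and its demand satisfies $\langle D,\eta\rangle\leq\langle Q,\eta\rangle$. The set of demands at $\omega$ is convex and compact, and no $\eta$ strictly separates it from $Q$. Hence, it contains $Q$.
\end{proof}

Thus, $\omega$ is an equilibrium price for $Q$ if and only if it minimizes $\langle Q,\omega\rangle-J[\omega]$. This functional is convex, continuous, and coercive, so equilibria exist for every supply.

\begin{proposition}\label{prp:J}
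Two markets have the same prices if and only if $c_0=\tilde c_0$ and $J-\tilde J$ is constant. In this case, $J^\nu-\tilde J^\nu$ is constant for every mask $\nu$.
\end{proposition}

\begin{proof}
Sufficiency follows from Proposition~\ref{prp:demand}. Assume that the markets have the same prices. By~\eqref{eq:pricebound}, $(c_0-\tilde c_0)Q$ is bounded on a dense set of supplies. Hence, $c_0=\tilde c_0$, and we normalize both to $1$.

If $Q_n\to Q$ and $\omega_n$ is a common equilibrium price for $Q_n$, then $\omega_n+Q_n$ stays in the compact set $\{\dot y:y\in\cY\}$. Any limit point of $\omega_n$ is a common equilibrium price for $Q$. Consequently, the finite convex function
\[
G(Q)=\sup_\omega\big(J[\omega]-\langle Q,\omega\rangle\big)
\]
and its counterpart $\tilde G$ have a common subgradient at every point. Their restrictions to any line have the same derivative almost everywhere, so $G-\tilde G$ is constant. By convex duality, $J-\tilde J$ is constant.

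Finally, the prices $\omega_n$ in Lemma~\ref{lma:chatter} do not depend on the market, and
\[
J^\nu[\omega]-\tilde J^\nu[\omega]=\lim_{n\to\infty}\big(J[\omega_n]-\tilde J[\omega_n]\big).\qedhere
\]
\end{proof}

\section{Analysis of the observable averages}\label{sec:obs}

Let $\cK$ be the set of smooth compactly supported probability densities on $\R^d$. For $\chi\in\cK$, consider the operator
\[
X_\chi=p\cdot\nabla_q+\nabla V_\chi(q)\cdot\nabla_p,
\]
which acts on functions of $(q,p)\in\R^{2d}$ and depends on the parameter $V$. An \emph{observable of length} $n\geq0$ is a function
\begin{equation}\label{eq:obs}
h(V,q,p)=X_{\chi_n}\cdots X_{\chi_1}\,\partial_jV_{\chi_0}(q),\qquad\chi_0,\dots,\chi_n\in\cK,\quad1\leq j\leq d.
\end{equation}
It is a polynomial in $p$ and in derivatives of positive order of the functions $V_{\chi_i}$ at $q$. Hence, $h$ is continuous and $h(V,q,p)=h(\tau_qV,0,p)$. Moreover,
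\begin{equation}\label{eq:kernelbound}
|\partial^\beta\nabla V_\chi|\leq L\|\partial^\beta\chi\|_{L^1}.
\end{equation}
For bounded $p$, it follows that $h$ is bounded and depends continuously on the kernels in the $W^{n,1}$ norm, uniformly in $(V,q)$.

\begin{definition}
The \emph{snapshot} $\mu_t$ of a plan at time $t$ is the law of $(\tau_{z(t)}V,p(t))$. Two measures on $\cV\times\R^d$ \emph{match} if they assign the same integral to $h(V,0,p)$ for every observable $h$.
\end{definition}

Given plans $\pi$ and $\tilde\pi$ in two markets, we denote by $[h]_t$ the difference of the means of $h(V,z(t),p(t))$ under $\pi$ and $\tilde\pi$. For all functions $h$ below, this is continuous in $t$.

\begin{proposition}\label{prp:all}
Assume that two markets have the same prices. Then for every $\omega\in H$ they have optimal plans whose snapshots match at all times.
\end{proposition}

\begin{proof}
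Choose $\chi^1,\chi^2,\ldots$ dense in $\cK$ for each of the norms $W^{n,1}$.

\medskip\noindent\textit{Claim 1.} There are masks $\nu$ with values in $\cK$ and with arbitrarily small $|\nu|$, such that each set $\{t:\nu_t=\chi^i\}$ meets every interval in positive measure.

\begin{proof}[Proof of Claim 1]
Enumerate the subintervals with rational endpoints as $I_1,I_2,\ldots$. Choose, one at a time, pairwise disjoint compact nowhere dense sets $C_{i,l}\subset I_l$ with
\[
0<|C_{i,l}|\leq\frac{\epsilon\,2^{-i-l}}{1+\int|a|\chi^i(a)\,da}.
\]
This is possible because finitely many such sets leave a subinterval of $I_l$ free. Let $\nu_t=\chi^i$ on $\bigcup_lC_{i,l}$. At the remaining times, let $\nu_t$ be a fixed element of $\cK$ supported in $\{|a|\leq\epsilon\}$. Then $|\nu|\leq(1+T)\epsilon$.
\end{proof}

Fix such a mask. By Propositions~\ref{prp:demand} and~\ref{prp:J}, the two masked markets have optimal plans at $\omega$ with the same demand.

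\medskip\noindent\textit{Claim 2.} For these plans, $[h]_t=0$ for all observables $h$ and all $t$.

\begin{proof}[Proof of Claim 2]
Equal demands give $[p]_t=0$. By~\eqref{eq:ode}, $[\nabla V_{\nu_t}]_t=0$ for almost every $t$. The continuous function $[\nabla V_{\chi^i}]_t$ therefore vanishes on a dense set of times, and so everywhere. Density of the $\chi^i$ proves the claim for length $0$.

Assume the claim for length $n$, and let $h$ have length $n$. For each $a\in\R^d$, the function $h(V,q+a,p)$ is again an observable of length $n$, obtained by translating the kernels. Differentiating in $a$ gives $[\nabla_qh]_t=0$. By~\eqref{eq:ode} and Fubini's theorem,
\[
0=\frac{d}{dt}[h]_t=[X_{\nu_t}h]_t-\omega(t)\cdot[\nabla_qh]_t=[X_{\nu_t}h]_t\quad\text{for a.e. }t.
\]
As before, $[X_{\chi^i}h]_t=0$ for all $i$ and $t$, and then $[X_\chi h]_t=0$ for all $\chi\in\cK$.
\end{proof}

Now let $|\nu|\to0$ and extract weak limits of both plans. They are optimal for the original markets by~\eqref{eq:Fcont}. The identities $[h]_t=0$ persist, because $h(V,y(t)-\Omega(t),\dot y(t))$ is a continuous function on $\cZ$ that does not depend on $\nu$.
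\end{proof}

For analytic costs, a rough supply can take the place of the mask.

\begin{proposition}\label{prp:one}
Under the hypotheses of Theorem~\ref{thm:one}, we have $c_0=\tilde c_0$, and the snapshots of the two equilibria match for all $t\in[0,t_1]$.
\end{proposition}

\begin{proof}
We work on $[0,t_1]$. Both $\omega+c_0Q$ and $\omega+\tilde c_0Q$ are $C^1$ and $Q$ is not. Hence, $c_0=\tilde c_0$, and we normalize both to $1$. Since $\omega+Q$ is $C^1$, the price $\omega$ is continuous and rough.

Let $\mathcal R$ be the set of polynomial expressions in $p$ and $\partial^\beta V(q)$, $|\beta|\geq1$, and put
\[
X^a=p\cdot\nabla_q+\nabla V(q+a)\cdot\nabla_p,\qquad a\in\R^d.
\]
Cauchy's estimates bound each of these derivatives of $V$ uniformly over the population. Thus, for $h\in\mathcal R$, the function $[h]_t$ is $C^1$, and
\[
\frac{d}{dt}[h]_t=[X^0h]_t-\omega(t)\cdot[\nabla_qh]_t.
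\]
Let $\mathcal N=\{h\in\mathcal R:[h]_t=0\text{ on }[0,t_1]\}$. If $h\in\mathcal N$, then $A(t)=[\nabla_qh]_t$ is $C^1$, and so is $A\cdot\omega=[X^0h]_t$. Roughness forces $A\equiv0$, and then $[X^0h]_t\equiv0$. Therefore, $\mathcal N$ is invariant under $X^0$ and $\partial_{q_1},\dots,\partial_{q_d}$. It is then invariant under the iterated commutators of $X^0$ with the $\partial_{q_j}$, which are the operators
\[
\nabla\partial^\beta V(q)\cdot\nabla_p=\partial_a^\beta X^a\big|_{a=0},\qquad|\beta|\geq1.
\]
Market clearing gives $p_j\in\mathcal N$, so $\mathcal N$ also contains $\partial_jV=X^0p_j$ and all its derivatives. It follows that every Taylor coefficient at the origin of
\[
(a_0,\dots,a_n)\longmapsto\big[X^{a_n}\cdots X^{a_1}\partial_jV(q+a_0)\big]_t
\]
is zero. By uniform analyticity, this function is real analytic on $\R^{d(n+1)}$, so it vanishes identically. Integrating against $\chi_0(a_0)\cdots\chi_n(a_n)$ gives $[h]_t=0$ for the observable~\eqref{eq:obs}.
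\end{proof}

\section{Recovering the population}\label{sec:recover}

For a measure $\mu$ on $\cV\times\R^d$, we attach to each block its share of $p$ and define
\[
\sN(\mu)=\int\sum_{W\text{ block of }V}\delta_{(W,\,\Pi_{E_W}p)}\ d\mu(V,p).
\]
The next proposition is the central step of the paper.

\begin{proposition}\label{prp:core}
If two compactly supported probability measures $\mu,\tilde\mu$ on $\cV\times\R^d$ match, then $\sN(\mu)=\sN(\tilde\mu)$.
\end{proposition}

\begin{proof}
Put $\sigma=\mu-\tilde\mu$ and $\sigma'=\sN(\mu)-\sN(\tilde\mu)$. Functions of $(V,q,p)$ are evaluated at $q=0$ before they are integrated.

We first assign a mean slope to almost every $V$. Fix $\chi\in\cK$ and let $\chi^{(R)}=R^{-d}\chi(\cdot/R)$. The functions $V\mapsto\nabla V_{\chi^{(R)}}(0)$ are bounded by $L$. By weak compactness in $L^2(\mu+\tilde\mu)$ and Mazur's lemma, there are finite convex combinations $\kappa_n$ of the kernels $\chi^{(R)}$, $R\geq n$, such that
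\[
m(V)=\lim_{n\to\infty}\nabla V_{\kappa_n}(0)
\]
exists almost everywhere for both measures. We define $m$ on the Borel set of all $V\in\cV$ where this limit exists. If $W$ is a block of such a $V$, then $\nabla W=\Pi_{E_W}\nabla V$, so $m(W)=\Pi_{E_W}m(V)$. Introduce the operators
\[
X_\infty=p\cdot\nabla_q+m(V)\cdot\nabla_p,\qquad Y_\psi=\nabla V_\psi(q)\cdot\nabla_p.
\]

\medskip\noindent\textit{Claim 1.} Let $\psi\in\cS_0$, and let each of $Z_1,\dots,Z_N$ be either $X_\infty$ or $Y_{\psi'}$ for some $\psi'\in\cS_0$. Then
\[
\int Z_N\cdots Z_1V_\psi\,d\sigma=0.
\]

\begin{proof}[Proof of Claim 1]
We start from the identities $\int h\,d\sigma=0$ for the observables~\eqref{eq:obs}. We have $X_\chi-X_{\chi'}=Y_{\chi-\chi'}$, and the differences $\chi-\chi'$ span the test functions of integral zero. By linearity, approximation, and~\eqref{eq:kernelbound}, any of the factors in~\eqref{eq:obs} may be replaced by operators $Y_{\psi'}$. Likewise, $\chi_0$ may be any Schwartz function, so~\eqref{eq:Vpsi} allows us to replace $\partial_jV_{\chi_0}$ by $V_\psi$.

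In the remaining factors, use $X_{\kappa_n}$. By~\eqref{eq:kernelbound}, each derivative of $V_{\kappa_n}$ of order at least two is $O(1/n)$. The first derivatives at the origin converge boundedly to $m(V)$ almost everywhere. The claim follows by dominated convergence.
\end{proof}

For $s=(s_1,\dots,s_n)\in\R^n$, define the correlation function
\begin{equation}\label{eq:M}
M_s(a_1,\dots,a_n)=\int\prod_{i=1}^nV\big(a_i+\gamma(s_i)\big)\,d\sigma(V,p),\qquad\gamma(u)=up+\frac{u^2}{2}m(V).
\end{equation}
It has polynomial growth, so it is a tempered distribution on $\R^{dn}$. Let $\cC_n\subset(\R^d\setminus\{0\})^n$ be the open set of connected $n$-tuples.

\medskip\noindent\textit{Claim 2.} For every $s$, the Fourier transform $\hat M_s$ vanishes on $\cC_n$.

\begin{proof}[Proof of Claim 2]
Let $\{f,h\}=\nabla_qf\cdot\nabla_ph-\nabla_pf\cdot\nabla_qh$. Then
\[
Y_\psi=\{V_\psi,\cdot\},\qquad X_\infty=\big\{m(V)\cdot q-\tfrac12|p|^2,\,\cdot\big\}.
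\]
By the Jacobi identity, $\{X_\infty f,\cdot\}$ is the commutator of $X_\infty$ and $\{f,\cdot\}$. Thus, $\{X_\infty^jV_\psi,\cdot\}$ is a linear combination of products of $X_\infty$ and $Y_\psi$. Take $\psi_1,\dots,\psi_n\in\cS_0$, and set $f_i=V_{\psi_i}(q+\gamma(s_i))$. The $j$-th derivative of $f_i$ in $s_i$ at $s_i=0$ is $X_\infty^jV_{\psi_i}$. By Claim 1, all Taylor coefficients at $s=0$ of
\begin{equation}\label{eq:bracket}
\int\{f_n,\{f_{n-1},\dots\{f_2,f_1\}\dots\}\}\,d\sigma
\end{equation}
vanish. By~\eqref{eq:Vpsi}, this integral is an entire function of $s$, so it is identically zero.

Write $u_i=q+\gamma(s_i)$ and $\nabla_i=\nabla_{u_i}$. For smooth $F$ and $G$, the chain rule gives
\[
\{F(u_j),G(u_1,\dots,u_{j-1})\}=\sum_{i<j}(s_i-s_j)\,\nabla_iG\cdot\nabla_jF.
\]
By induction,~\eqref{eq:bracket} equals $\langle B_s(\nabla)M_s,\psi_1\otimes\dots\otimes\psi_n\rangle$, where
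\[
B_s(k_1,\dots,k_n)=\prod_{j=2}^n\ \sum_{i<j}(s_i-s_j)\,k_i\cdot k_j.
\]
For $n=1$, the integrand in~\eqref{eq:bracket} is $f_1$ and $B_s=1$. Tensor products span a dense subspace of the test functions, so
\begin{equation}\label{eq:symbol}
B_s\hat M_s=0\quad\text{on }(\R^d\setminus\{0\})^n.
\end{equation}

Now fix $k\in\cC_n$. The function~\eqref{eq:M} is unchanged when the pairs $(a_i,s_i)$ are permuted. We may therefore order the indices so that each $k_j$, $j\geq2$, is joined to an earlier $k_i$. Every factor of $B_s(k)$ is then a nonzero linear form in $s$. Hence, there are a nonempty open set $S\subset\R^n$ and neighborhoods $U_i\subset\R^d\setminus\{0\}$ of $k_i$ such that $B_s$ has no zero in $U_1\times\dots\times U_n$ for $s\in S$. By~\eqref{eq:symbol},
\[
\int\prod_{i=1}^nV_{\psi_i}(\gamma(s_i))\,d\sigma=0
\]
whenever $s\in S$ and each $\psi_i$ has frequencies in $U_i$. The left-hand side is entire in $s$, so it vanishes for all $s$. Thus, $\hat M_s=0$ near $k$ for every $s$.
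\end{proof}

Let $M'_s$ be defined by~\eqref{eq:M} with $\sigma'$ in place of $\sigma$.

\medskip\noindent\textit{Claim 3.} For every $s$, the Fourier transform $\hat M'_s$ vanishes on $\cC_n$.

\begin{proof}[Proof of Claim 3]
Insert~\eqref{eq:decomp} into~\eqref{eq:M} and expand the product. If a term contains $\ell$, its Fourier support consists of tuples with a zero entry. If it contains two different blocks, every tuple in its Fourier support divides into two mutually orthogonal groups. Neither kind of term contributes on $\cC_n$. Each remaining term involves a single block $W$, and
\[
W(a+\gamma(u))=W\Big(a+u\,\Pi_{E_W}p+\frac{u^2}{2}m(W)\Big).
\]
These terms add up to $M'_s$. Hence, $\hat M'_s=\hat M_s=0$ on $\cC_n$.
\end{proof}

The measure $\sigma'$ is concentrated on the Borel set $\mathcal B$ of pairs $(W,p)$ such that $W$ is a block, $m(W)$ exists, and $p\in E_W$. On $\mathcal B$, consider the bounded Borel functions
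\[
\Phi_{\psi,u}(W,p)=W_\psi\Big(up+\frac{u^2}{2}m(W)\Big),\qquad\psi\in\cS_0,\quad u\in\R.
\]

\medskip\noindent\textit{Claim 4.} A finite complex measure on $\mathcal B$ is zero if it annihilates the constant $1$ and all finite products of the functions $\Phi_{\psi,u}$.

\begin{proof}[Proof of Claim 4]
We first show that these functions separate points. Suppose that they agree at $(W,p)$ and $(W',p')$, and let $\gamma,\gamma'$ be the corresponding parabolas. Taking $u=0$ gives $\hat W=\hat W'$ away from the origin. Thus, $W-W'$ is a Lipschitz polynomial vanishing at $0$, hence linear, and $E_W=E_{W'}$. For general $u$, we obtain
\[
\big(e^{ik\cdot\gamma(u)}-e^{ik\cdot\gamma'(u)}\big)\hat W=0\quad\text{on }\R^d\setminus\{0\}.
\]
So $k\cdot(\gamma(u)-\gamma'(u))\in2\pi\mathbb Z$ for every $k\in\spec W$. By continuity in $u$, this quantity is zero. Both parabolas lie in $E_W$, which is spanned by $\spec W$, so $\gamma=\gamma'$. Hence, $p=p'$ and $m(W)=m(W')$. The last equality shows that the linear function $W-W'$ is zero.

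By continuity in $\psi$ and $u$, a countable subfamily already separates points. An injective Borel map between standard Borel spaces is an isomorphism onto its image~\cite[Corollary 15.2]{Kechris}. This subfamily therefore generates the Borel $\sigma$-algebra of $\mathcal B$. The full family is closed under complex conjugation, so the claim follows from the functional monotone class theorem.
\end{proof}

We finish by descending induction on the rank. Assume that $\sigma'$ is concentrated on blocks of rank at most $r\geq1$, as is the case for $r=d$. Then $\hat M'_s$ vanishes on the open set of tuples whose span has dimension greater than $r$.

Let $W^0$ be a block of rank $r$. Its spectrum contains a connected basis $k^0_1,\dots,k^0_r$ of $E_{W^0}$. Indeed, suppose that the vectors chosen so far span a nonzero proper subspace $E$ of $E_{W^0}$. The set $\spec W^0$ is connected and spans $E_{W^0}$, so it is not contained in $E\cup E^\perp$. Any of its points outside $E\cup E^\perp$ can be chosen next.

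Choose neighborhoods $U_i$ of $k_i^0$ such that all tuples in $U_1\times\dots\times U_r$ are connected and linearly independent. Choose $\psi_i$ with frequencies in $U_i$ and $W^0_{\psi_i}(0)\neq0$, and put
\[
\Theta(W)=\prod_{i=1}^rW_{\psi_i}(0).
\]
For $n\geq r$, consider a tuple in the open set
\[
O=U_1\times\dots\times U_r\times(\R^d\setminus\{0\})^{n-r}.
\]
If its span has dimension $r$, then each later entry is a nonzero combination of the first $r$ entries. It is therefore joined to one of them, and the tuple belongs to $\cC_n$. Otherwise, its span has dimension greater than $r$. In both cases, $\hat M'_s$ vanishes near the tuple, so $\hat M'_s=0$ on $O$.

Taking $s_1=\dots=s_r=0$, we see that the measure $\Theta\sigma'$ satisfies the hypothesis of Claim 4. Hence, $\sigma'$ vanishes on $\{\Theta\neq0\}$. The function $\Theta$ is continuous on $\cV$ and $\Theta(W^0)\neq0$, so countably many such sets cover all blocks of rank $r$. Thus, $\sigma'$ is concentrated on blocks of rank at most $r-1$. After $d$ steps, $\sigma'=0$.
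\end{proof}

We can now prove the results announced in the introduction.

\begin{theorem}\label{thm:main}
If the markets $(c_0,P)$ and $(\tilde c_0,\tilde P)$ have the same prices, then~\eqref{eq:invariants} holds. Conversely, if all terminal costs vanish, then~\eqref{eq:invariants} implies that the markets have the same prices.
\end{theorem}

\begin{proof}
Proposition~\ref{prp:J} gives $c_0=\tilde c_0$. Propositions~\ref{prp:all} and~\ref{prp:core} give matching snapshots with $\sN(\mu_0)=\sN(\tilde\mu_0)$. Since $z(0)=0$, the first marginals of these measures are $\sN_P$ and $\sN_{\tilde P}$. The observables of length $0$ show that $\int V\,dP$ and $\int V\,d\tilde P$ have the same distributional gradient. Both functions vanish at the origin, so they are equal.

For the converse, let $\Psi_\omega(V)=\min_yF_\omega(V,0,y)$. Decomposing $y$ along the orthogonal subspaces in Lemma~\ref{lma:blocks}, we find
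\[
\Psi_\omega(V)=\Psi_\omega(\ell)+\sum_{l=1}^b\Psi_\omega(W_l),\qquad\Psi_\omega(\ell)=-\int_0^T\ell(\Omega(t))\,dt-\frac{T^3}{6}|\nabla\ell|^2.
\]
The population mean of $\ell$ is $\bar\ell=\int V\,dP-\int W\,d\sN_P$. Therefore, up to a constant independent of $\omega$,
\[
J[\omega]=-\frac12\|\omega\|_2^2-\int_0^T\bar\ell(\Omega(t))\,dt+\int\Psi_\omega(W)\,d\sN_P(W).
\]
The right-hand side is determined by the quantities in~\eqref{eq:invariants}, and Proposition~\ref{prp:J} applies.
\end{proof}

\begin{theorem}\label{thm:one}
Consider two markets with uniformly analytic running costs and a supply that is rough on $[0,t_1]$, where $0<t_1\leq T$. If the markets have equilibrium prices for this supply that agree on $[0,t_1]$, then~\eqref{eq:invariants} holds.
\end{theorem}

\begin{proof}
Repeat the first paragraph of the previous proof, using Proposition~\ref{prp:one} in place of Propositions~\ref{prp:J} and~\ref{prp:all}.
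\end{proof}

Together, the two theorems show that, for uniformly analytic running costs and no terminal costs, a short initial piece of one rough history determines the prices for every other supply. We next return to agents with common costs.

\begin{theorem}\label{thm:identical}
Let $(c_0,V,g,\rho_0)$ and $(\tilde c_0,\tilde V,\tilde g,\tilde\rho_0)$ be two instances of~\eqref{eq:agent}. Assume that the costs have bounded first and second derivatives and that the initial distributions are absolutely continuous. Assume that $\tau_0V$ is indecomposable and that $\nabla V$ has no nonzero period. Finally, assume that either
\begin{itemize}
\item[(a)] the two models have the same prices, or
\item[(b)] $V,\tilde V$ are uniformly analytic, and the models share an equilibrium price for one supply that is rough on $[0,T]$.
\end{itemize}
Then, after a translation of the state in the second model,
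\[
c_0=\tilde c_0,\qquad\nabla V=\nabla\tilde V,\qquad\rho_0=\tilde\rho_0.
\]
At every price in case (a), and at the observed price in case (b), $\rho_0$-almost every agent has the same optimal path in both models, and $\nabla g=\nabla\tilde g$ at its endpoint. Moreover, $\nabla g=\nabla\tilde g$ everywhere if $g,\tilde g$ are real analytic, or if (a) holds and $g$ is convex.
\end{theorem}

\begin{proof}
In this proof, $z$ denotes the holdings, so $z(0)=x$. Fix a price as in the statement. Propositions~\ref{prp:J}, \ref{prp:all}, \ref{prp:one}, and~\ref{prp:core} give $c_0=\tilde c_0$, normalized to $1$, and $\sN(\mu_t)=\sN(\tilde\mu_t)$ for all $t$.

Translations preserve the spectrum, so every $\tau_qV$ is indecomposable and $\sN(\mu_t)=\mu_t$. In particular, $\sN(\tilde\mu_0)$ charges blocks of rank $d$. Thus, every $\tau_q\tilde V$ is indecomposable as well, and $\mu_t=\tilde\mu_t$. The sets $\{\tau_qV\}_q$ and $\{\tau_q\tilde V\}_q$ are $\sigma$-compact and carry the same probability measure, so they intersect. After a translation, $\nabla V=\nabla\tilde V$. Since $\nabla V$ has no period, the continuous map $q\mapsto\tau_qV$ is injective. Hence, $(z(t),p(t))$ has the same law in both models, and $\rho_0=\tilde\rho_0$.

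The value $\phi_\omega(x)$ of~\eqref{eq:agent} is Lipschitz in $x$. Every optimal path satisfies~\eqref{eq:ode} and $p(T)=-\nabla g(z(T))$. At a point where $\phi_\omega$ is differentiable, comparison with translated paths gives
\[
\nabla\phi_\omega(x)=\int_0^T\nabla V(z)\,dt+\nabla g(z(T))=-p(0),
\]
as in~\cite[Proposition 2.2]{WWN}. The common law of $(z(0),p(0))$ is therefore concentrated on the graphs of both $-\nabla\phi_\omega$ and $-\nabla\tilde\phi_\omega$. By uniqueness for~\eqref{eq:ode}, the optimal paths agree for $\rho_0$-almost every $x$. Their endpoints lie in the closed set $\Sigma=\{\nabla g=\nabla\tilde g\}$.

Solving~\eqref{eq:ode} backward expresses $x$ as a Lipschitz function of $z(T)$. Since $\rho_0$ is absolutely continuous, $\Sigma$ has positive Lebesgue measure. For analytic $g,\tilde g$, this implies $\Sigma=\R^d$.

Finally, assume (a) and let $g$ be convex. Fix $\zeta\in\R^d$ and $x_0\in\supp\rho_0$. By~\eqref{eq:kernelbound}, there is $\chi\in\cK$ with $\|D^2V_\chi\|_\infty<T^{-2}$. The problem with the constant mask $\chi$ is then strictly convex. Let $z^0$ be the affine path from $x_0$ to $\zeta$, and set
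\[
\omega(t)=-\dot z^0(t)-\nabla g(\zeta)-\int_t^T\nabla V_\chi(z^0(s))\,ds.
\]
The path $z^0$ is stationary for the masked problem at this price, so it is the unique minimizer. Take $\omega_n$ from Lemma~\ref{lma:chatter}, and choose $x_n\to x_0$ whose optimal paths $z_n$ at the prices $\omega_n$ end in $\Sigma$. Compactness of $\cZ$ and uniform convergence of the functionals give $z_n-x_n+\Omega_n\to z^0-x_0+\Omega$ in $\cY$. Since $\Omega_n(T)=\Omega(T)$, we obtain $z_n(T)\to\zeta$, and so $\zeta\in\Sigma$.
\end{proof}

Finitely many approximate observations suffice for an approximate recovery.

\begin{corollary}\label{cor:finite}
Fix $L$, let $c_0=1$, and let $Q_1,Q_2,\ldots$ be dense in $H$. Let $f\in C(\cV)$ vanish outside the open set of indecomposable costs, and let $\epsilon>0$. There is $n$ with the following property. If two markets have equilibrium prices within distance $1/n$ in $H$ for each of $Q_1,\dots,Q_n$, then
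\[
\left|\int f(V)\,dP-\int f(V)\,d\tilde P\right|<\epsilon.
\]
\end{corollary}

\begin{proof}
Otherwise, take a counterexample $P_n,\tilde P_n$ for each $n$, and pass to weak limits $P,\tilde P$. For fixed $Q_j$, the prices and the optimal plans stay in compact sets. By~\eqref{eq:Fcont}, the limit markets share an equilibrium price for $Q_j$. Theorem~\ref{thm:main} gives $\int f\,dP=\int f\,d\sN_P=\int f\,d\sN_{\tilde P}=\int f\,d\tilde P$, a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

The following cases illustrate the limits of what prices can determine.

\subsection{Case One: linear and periodic running costs}

Let $d=1$ and $g=0$. If $V(z)=\theta z$ with a bounded random $\theta$, then $\sN_P=0$. By Theorem~\ref{thm:main}, prices determine $\E\theta$ and nothing else about $\theta$. In the model with common costs and $V(z)=\cos z$, prices determine $\rho_0$ modulo $2\pi$, and nothing more. Thus, Theorem~\ref{thm:identical} needs the assumption on periods.

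\subsection{Case Two: separable running costs}

Let $d=2$, $g=0$, and $V(z)=v(z_1)+v(z_2)$, where $v(u)=e^{-u^2}$. Two initial distributions give the same prices exactly when they have the same marginals. Now add $\epsilon v(z_1+z_2)$ to $V$, with any $\epsilon\neq0$. The spectrum acquires a third line, which connects the two coordinate axes. The cost becomes indecomposable, and prices determine the joint distribution of the holdings.

\subsection{Case Three: terminal costs}\label{sec:terminal}

The distribution of terminal costs is not determined in general. Let $d=1$, and take two equally frequent types with a common smooth convex $V$ and smooth convex terminal costs $g_1,g_2$. For a given price, the least cost $S(\zeta)$ of reaching $\zeta$ is strictly convex and differentiable. The endpoints are the zeros of the increasing functions $S'+g_1'$ and $S'+g_2'$. Replacing $g_1',g_2'$ by their pointwise maximum and minimum leaves this pair of zeros unchanged. The prices are the same, although the population differs when $g_1'$ and $g_2'$ cross. This is the type of obstruction studied in~\cite{HN}.

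Even a common $g$ may be partly invisible. The second variation in the direction $te/T$, with $|e|=1$, shows that every optimal endpoint satisfies
\[
D^2g(z(T))\,e\cdot e\geq-\frac{c_0}{T}-\frac T3\|D^2V\|_\infty.
\]
On an open set where this inequality fails for some $e$, one can raise $g$ without changing any optimal path.

\subsection{Case Four: a smooth supply}

Let $V$, $g$, and $\rho_0$ be even, and let $Q=0$. Symmetrizing an optimal plan shows that $\omega=0$ is an equilibrium price. All such models share this history, so the roughness assumption in Theorem~\ref{thm:one} cannot be omitted.

\section{Conclusion}\label{sec:conclusion}

We have shown that aggregate supplies and equilibrium prices determine the distribution of running costs in a dynamic market, apart from the grouping of independent blocks and the dispersion of linear terms. For uniformly analytic running costs, the same information is contained in the $C^1$ function $\omega+c_0Q$ along one rough history.

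Several questions remain open.
\begin{itemize}
\item Corollary~\ref{cor:finite} gives no rate. Our proofs use derivatives of all orders and analytic continuation, so we expect a numerical reconstruction to require strong regularization.
\item One supply brings the agents to only a bounded set of states, so it cannot determine general smooth costs everywhere. We have not determined how much it reveals about such costs on that set.
\item The quadratic trading cost is used in~\eqref{eq:F} and in the computation of the brackets. General trading costs, running costs of quadratic growth, and noisy dynamics require further arguments.
\end{itemize}

\appendix

\section{Brownian supplies}\label{apdx}

We verify that a standard $d$-dimensional Brownian motion $Q$ is almost surely rough. Fix $t\in(0,T)$ and put
\[
\xi_n(t)=\sqrt n\,\big(Q(t+1/n)-Q(t)\big).
\]
Each $\xi_n(t)$ is a standard Gaussian vector. By Fatou's lemma, the sequence visits a given ball infinitely often with positive probability. By Blumenthal's zero-one law, this probability is one. Thus, almost surely, for every rational $t$, every point of $\R^d$ is a cluster point of $\xi_n(t)$.

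Fix such a path, and suppose that $A$ and $A\cdot Q$ are $C^1$ on an open interval. At a rational point $t$ of this interval,
\[
A(t)\cdot\big(Q(t+1/n)-Q(t)\big)=O(1/n).
\]
Hence, $A(t)\cdot\xi_n(t)\to0$, which forces $A(t)=0$. The exceptional null set does not depend on $A$. Consequently, almost every Brownian path can be used in Theorem~\ref{thm:one} for all pairs of markets with uniformly analytic running costs simultaneously.

\end{document}
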